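# Value Matching without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The committor of a diffusion is the probability of reaching a product set before a reactant set. It can be learned from short trajectories by minimizing the off-policy Value Matching (VM) loss of Du et al. (2026). This loss is not convex, and its critical points were known to be correct only for uniformly elliptic noise and smooth target sets, which excludes underdamped Langevin dynamics. We remove both restrictions. Consider a stationary diffusion with smooth coefficients and noise of any rank, and arbitrary closed target sets that it reaches. For every horizon and every sampling noise level, we prove that the true value function is the only bounded critical point of the VM loss. No Hörmander condition is needed. The result is quantitative: in the Gauss–Newton metric, the squared norm of the gradient equals twice the loss. From an initial guess of finite control energy, the corresponding gradient flow does not depend on the sampler and converges uniformly at rate $e^{-s}$. The proof replaces boundary regularity theory by an exponential moment bound that is uniform in the target sets.

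## 1 Introduction

A molecule may vibrate for millions of time steps in one conformation before it switches to another. Transition path theory describes such switches through the committor, from which rates and mechanisms can be computed (E and Vanden-Eijnden, 2006). In high dimension the committor must be learned from simulations, so one wants to know that training cannot come to rest at a wrong function.

**Setup and dynamics.** Let $\mathcal X=\mathbb R^d$, where some coordinates may be periodic. We study
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad \mathcal L=b\cdot\nabla+D:\nabla^2,\qquad D=\tfrac12\sigma\sigma^\top, \tag{1}$$
with a matrix $\sigma$ of any rank. The main example is underdamped Langevin dynamics for a position $r$ and a momentum $p$:
$$dr_t=p_t\,dt,\qquad dp_t=-\nabla U(r_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma/\beta}\,dW_t. \tag{2}$$

**Committor function.** Let $A,B$ be disjoint closed sets, let $\mathcal D=\mathcal X\setminus(A\cup B)$ be nonempty, and let $\tau$ be the hitting time of $A\cup B$. The committor is $q(x)=\mathbb P_x(X_\tau\in B)$. For a fixed $\xi\in(0,\frac12)$ put
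$$q_\xi=\xi+(1-2\xi)q,\qquad \Phi=-\log q_\xi,\qquad g=\Phi|_{A\cup B}.$$
The function $\Phi$ is the value function of a control problem with quadratic running cost and terminal cost $g$ (Hartmann et al., 2013; Du et al., 2026).

**Challenges and prior work.** Du et al. (2026, Section 4.2) introduced the VM loss for $\Phi$. They established first-order optimality for uniformly elliptic noise and $C^{2+\alpha}$ boundaries. Their proof perturbs along the solution of a linearized Dirichlet problem, and then uses the full support of diffusion bridges. They leave open the hypoelliptic case, which includes their molecular experiments, as well as convergence rates under off-policy sampling.

Degenerate noise raises three difficulties.

- Solutions of kinetic Dirichlet problems are not smooth up to the boundary, and can be discontinuous there even for smooth data (Lelièvre et al., 2022; Ramil and Rousset, 2026). They are therefore not admissible perturbations.
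- For the same reason $\Phi$ need not lie in a class of globally smooth functions, so a theorem about that class may be empty.
- Training paths are drawn at a modified noise level, and their law is singular to that of (1). For elliptic noise a time change repairs this. For (2) it does not.

He et al. (2026) work with a different committor loss, which is convex. Our subject is the nonconvex VM loss itself. Appendix B discusses other related work.

**Our approach.** We approximate Green potentials from inside $\mathcal D$ by smooth subsolutions with compact support. Their defect accumulates near the boundary. A forward–backward martingale decomposition shows that this defect is negligible along the training paths, at any noise level and for any boundary. A positivity argument then rules out spurious critical points.

**Contributions.**

- *First-order optimality with degenerate noise.* Theorem 3 needs no ellipticity, bracket condition or boundary regularity, and its class of functions always contains $\Phi$. It settles the underdamped case (Corollary 5).
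- *An exact gradient identity.* The loss satisfies a Polyak–Łojasiewicz inequality with equality in the Gauss–Newton metric. Under a hard boundary condition, perturbations supported away from $A\cup B$ suffice.
- *The elliptic case on arbitrary domains.* Proposition 4 gives the same conclusions for the rough coefficients and arbitrary sampling drifts considered by Du et al.
- *Global convergence off policy.* Theorem 8 solves the Gauss–Newton gradient flow and bounds its error in the supremum norm.

**Outline.** Section 2 defines the loss, Section 3 states the main theorem, and Section 4 treats the gradient flow. The proofs are in Appendix A.

## 2 The Value Matching loss

### 2.1 Sampling processes

Let $\rho$ be a stationary density of (1), so that the current $J=b\rho-\nabla\cdot(D\rho)$ is divergence free. The generator is the sum of
$$\mathcal L^{\rm a}=\rho^{-1}J\cdot\nabla\qquad\text{and}\qquad \mathcal L^{\rm s}=\rho^{-1}\nabla\cdot(\rho D\nabla\,\cdot\,),$$
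which are respectively antisymmetric and symmetric on $C_c^\infty\subset L^2(\rho)$.

Fix a noise level $\kappa>0$ and put $\mathcal L_\kappa=\mathcal L^{\rm a}+\kappa\mathcal L^{\rm s}$. This operator generates the diffusion with noise $\sqrt\kappa\,\sigma$ and drift
$$b_\kappa=b+(\kappa-1)\rho^{-1}\nabla\cdot(D\rho).$$
We write $\mathbb P^\kappa_x$ for its law from $x$, and $\mathbb P^\kappa$ for its law from $\rho$. Thus $\mathbb P_x=\mathbb P^1_x$. The path is called $X$ under every law.

**Assumption A.** The coefficients $b,\sigma$ are smooth, and $\rho$ is a smooth positive probability density with $\nabla\cdot J=0$. The diffusions generated by $\mathcal L$ and $\mathcal L_\kappa$ do not explode. For every $x\in\mathcal D$ we have $\mathbb P_x(\tau<\infty)=1$.

Fix a horizon $T\in(0,\infty)$. A *rollout* is a path stopped at $\tau_T=\min(\tau,T)$.

**Assumption B.** The law $\mathbb Q$ of the rollouts has a density $L$ with respect to the law of the stopped path under $\mathbb P^\kappa$. Up to null sets, $\{L>0\}=\{X_0\in\mathcal D\}$. Moreover $\mathbb E_{\mathbb Q}[(\log^+L)^2]<\infty$.

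By Girsanov's theorem, Assumption B holds for a nonexplosive sampler
$$dX_t=v(X_t)\,dt+\sqrt\kappa\,\sigma(X_t)\,dW_t,\qquad v=b_\kappa+\sigma u,\qquad X_0\sim\mu_0, \tag{3}$$
under the following conditions. The control $u$ is Borel and bounded on bounded sets. The law $\mu_0$ has a positive density on $\mathcal D$. The variables $\log^+(\mu_0/\rho)(X_0)$ and $\int_0^{\tau_T}|u(X_t)|^2dt$ are square integrable.

The current-preserving samplers of Du et al. have the form (3), with $u$ built from the current network.

### 2.2 Critics and the loss

For smooth $\phi$, the VM loss is $\frac12\mathbb E_{\mathbb Q}[F_\phi^2]$, where
$$F_\phi=\int_0^{\tau_T}\!\big\langle\nabla\phi,\tfrac1\kappa dX_t-(b-D\nabla\phi)\,dt\big\rangle+\tfrac1\kappa\phi(X_0)+\big(\mathbf 1_{\tau\le T}-\tfrac1\kappa\big)\phi(X_{\tau_T})-\mathbf 1_{\tau\le T}\,g(X_\tau). \tag{4}$$
Itô's formula turns this into
$$F_\phi=\mathbf 1_{\tau\le T}\,(\phi-g)(X_\tau)-\int_0^{\tau_T}R_\phi(X_t)\,dt, \tag{5}$$
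with the residual $R_\phi=\mathcal L\phi-\nabla\phi\cdot D\nabla\phi=-e^{\phi}\mathcal Le^{-\phi}$. Formula (5) makes sense for a larger class of functions.

**Definition 1 (Critic).** A *critic* is a bounded Borel function $\phi$ on $\overline{\mathcal D}$ whose restriction to $\partial\mathcal D$ is continuous, and for which there is a Borel function $R_\phi$ on $\mathcal D$ with the following properties. Here and below, $h=e^{-\phi}$.

- **(C1)** For each $x\in\mathcal D$, the process $h(X_{t\wedge\tau})+\int_0^{t\wedge\tau}(R_\phi h)(X_s)\,ds$ is a continuous local martingale under $\mathbb P_x$.
- **(C2)** $|R_\phi|\le c_0$ for some continuous function $c_0\ge0$ on $\mathcal X$ with $\int_0^{\tau_T}c_0(X_t)\,dt\in L^2(\mathbb Q)$.

The critic satisfies the *hard boundary condition* if $\phi=g$ on $\partial\mathcal D$.

**Definition 2 (VM loss).** For a critic $\phi$, set $\mathcal L_{\rm VM}(\phi)=\frac12\mathbb E_{\mathbb Q}[F_\phi^2]$, with $F_\phi$ given by (5).

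The residual is unique up to null sets (Lemma 14), so the loss is well defined. Any bounded function in $C^2(\mathcal D)\cap C(\overline{\mathcal D})$ whose classical residual satisfies (C2) is a critic. For every critic in $C^2(\mathcal D)$, formulas (4) and (5) agree, with the integral in (4) read as a limit as $t\uparrow\tau_T$ (Lemma 13(c)).

The value function is always a critic, with $R_\Phi=0$. Indeed, by the strong Markov property $q_\xi(X_{t\wedge\tau})$ is the optional projection of $e^{-g(X_\tau)}$ on the Brownian filtration. Hence it is a continuous martingale.

For $\psi\in C_c^\infty(\mathcal X)$ and small $\varepsilon$, the function $-\log(h+\varepsilon\psi)$ is a critic with residual $(R_\phi h-\varepsilon\mathcal L\psi)/(h+\varepsilon\psi)$. Differentiating at $\varepsilon=0$ gives
$$\partial_\psi\mathcal L_{\rm VM}(\phi)=\mathbb E_{\mathbb Q}[F_\phi\,\mathsf J_\phi\psi],\qquad 
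\mathsf J_\phi\psi=\int_0^{\tau_T}\frac{(\mathcal L+R_\phi)\psi}{h}(X_t)\,dt-\mathbf 1_{\tau\le T}\frac\psi h(X_\tau). \tag{6}$$
For smooth $\phi$, this is the derivative along the additive perturbation $-\psi/h$. The form $\mathbb E_{\mathbb Q}[\mathsf J_\phi\psi\,\mathsf J_\phi\psi']$ is the *Gauss–Newton metric*.

## 3 First-order optimality without ellipticity

### 3.1 The main theorem

**Theorem 3 (First-order optimality of the VM loss for degenerate noise).** *Let Assumptions A and B hold, and let $\phi$ be a critic. Put $\mathcal T=C_c^\infty(\mathcal D)$ if $\phi$ satisfies the hard boundary condition, and $\mathcal T=C_c^\infty(\mathcal X)$ otherwise.*

*(i) The gradient satisfies*
$$\sup\big\{\partial_\psi\mathcal L_{\rm VM}(\phi):\ \psi\in\mathcal T,\ \|\mathsf J_\phi\psi\|_{L^2(\mathbb Q)}\le1\big\}=\sqrt{2\mathcal L_{\rm VM}(\phi)}. \tag{7}$$

*(ii) The following are equivalent:*

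- *(a) $\partial_\psi\mathcal L_{\rm VM}(\phi)=0$ for all $\psi\in\mathcal T$;*
- *(b) $\mathcal L_{\rm VM}(\phi)=0$;*
- *(c) $\phi=\Phi$ almost everywhere in $\mathcal D$.*

*If the transition laws of (1) are absolutely continuous, then (c) implies $\phi=\Phi$ everywhere in $\mathcal D$.*

The constant in (7) does not involve the dimension, the temperature, the horizon or the sampler.

The idea of the proof is as follows. If a random variable $Z$ is orthogonal to all the $\mathsf J_\phi\psi$, then weighting the occupation measure of the rollouts by $Z$ gives a signed solution of an adjoint equation in $\mathcal D$. This equation has many solutions, because mass can enter through the boundary. We show that no mass enters for a measure built from rollouts. Since $(\mathcal L+R_\phi)h=0$ with $h>0$, the measure must then vanish.

For elliptic noise, the smoothness and density assumptions can be dropped.

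**Proposition 4 (Elliptic noise on arbitrary domains).** *Let $\mathcal X=\mathbb R^d$. Replace Assumptions A and B by the following:*

- *$b,\sigma,v$ are locally Lipschitz with linear growth, and $\sigma\sigma^\top$ is uniformly elliptic;*
- *$\mathbb P_x(\tau<\infty)=1$ for all $x\in\mathcal D$;*
- *the rollouts solve $dX_t=v\,dt+\sqrt\kappa\,\sigma\,dW_t$, starting from a law $\mu_0$ on $\mathcal D$ with full support and finite fourth moment.*

*Then (i) and (ii) hold for all critics in $C^2(\mathcal D)\cap C(\overline{\mathcal D})$, with equality everywhere in (c).*

For bounded critics this recovers the guarantee of Du et al. on $\mathcal D$, with no regularity of $\partial\mathcal D$. Remark 7 shows why unbounded critics are excluded.

### 3.2 Examples

**Corollary 5 (Underdamped Langevin dynamics).** *Consider (2) with $\gamma,\beta>0$, where $U$ is smooth and bounded below and $e^{-\beta U}$ is integrable. Let $A,B$ be disjoint closed subsets of phase space whose union has positive measure. For any $\kappa,T>0$, sample the rollouts from*
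$$dr_t=p_t\,dt,\qquad dp_t=\big(-\nabla U(r_t)-\kappa\gamma p_t+u(r_t,p_t)\big)dt+\sqrt{2\kappa\gamma/\beta}\,dW_t.$$
*Assume that $u$ is bounded and Borel, and that the initial density is positive on $\mathcal D$ and bounded by a multiple of $\rho$. Then (7) holds for every critic, and every critical point equals $\Phi$ everywhere in $\mathcal D$.*

**Proof.** Here $\rho\propto e^{-\beta H}$ with $H=U+\frac12|p|^2$, and $\mathcal L_\kappa$ generates (2) with friction $\kappa\gamma$. Since $\mathcal L_\kappa H$ is bounded above, there is no explosion.

The dynamics is hypoelliptic and controllable (see Mattingly et al., 2002). It therefore has transition densities, and by Doob's theorem it converges to $\rho$ in total variation from every point. Consequently it hits every closed set of positive measure almost surely. Assumption B follows from the discussion of (3). ∎

Theorem 3 applies equally to generalized Langevin equations, and to periodically driven systems with the phase as an extra coordinate, whenever Assumption A holds.

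**Remark 6 (The sampling drift cannot be arbitrary).** In the elliptic case every drift $v$ is allowed. This is false for (2). Let $A,B$ be defined by positions, and take $v=0$. The positions are then frozen, no rollout exits $\mathcal D$, and every constant $\phi$ has zero loss. The form (3) only prescribes the drift in the directions that carry no noise.

**Remark 7 (Polynomial growth is not enough).** Take $d=1$, $\sigma=1$, $b(x)=-\tanh x$, $A=[-2,-1]$ and $B=[1,2]$. On $(2,\infty)$, replace $q_\xi$ by
$$h(x)=1-\xi+\int_2^x\cosh^2y\,dy.$$
Then $\mathcal Lh=0$ in $\mathcal D$ and the boundary values are unchanged. So $\phi=-\log h$ has zero loss, although $\phi\ne\Phi$. It extends to a smooth function on $\mathbb R$ with linear growth and bounded derivatives. The polynomial-growth class of Du et al. must therefore be restricted even for elliptic noise. Their network parameterization produces bounded functions, so it is unaffected.

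## 4 Minimizing the loss by gradient flow

A *Gauss–Newton flow* is a family $(\phi_s)_{s\ge0}$ of critics with the hard boundary condition such that $s\mapsto F_{\phi_s}$ is $C^1$ in $L^2(\mathbb Q)$ and
$$\mathbb E_{\mathbb Q}\big[(\partial_sF_{\phi_s})\,\mathsf J_{\phi_s}\psi\big]=-\partial_\psi\mathcal L_{\rm VM}(\phi_s)\qquad\text{for all }\psi\in C_c^\infty(\mathcal D). \tag{8}$$
For a smooth curve, $\partial_sF_{\phi_s}=\mathsf J_{\phi_s}\partial_sh_s$. Thus (8) is the weak form of the gradient flow in the Gauss–Newton metric.

Let $\mathbb P_x^\star$ be the optimally controlled law, defined by $d\mathbb P^\star_x/d\mathbb P_x=e^{\Phi(x)-g(X_\tau)}$. Put $\omega=\log\frac{1-\xi}{\xi}$.

**Theorem 8 (Global convergence).** *Let Assumptions A and B hold. Let $\phi_0\in C^2(\mathcal D)\cap C(\overline{\mathcal D})$ be a critic with the hard boundary condition and with*
$$\Lambda=\sup_{x\in\mathcal D}\mathbb E_x^\star\int_0^\tau|\sigma^\top\nabla\phi_0(X_t)|^2dt<\infty.$$
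*Then there is a Gauss–Newton flow from $\phi_0$, unique up to null sets. It is given by*
$$\phi_s(x)=-\log\mathbb E_x\exp\Big(-g(X_\tau)+e^{-s}\int_0^\tau R_{\phi_0}(X_t)\,dt\Big). \tag{9}$$
*It satisfies $\mathcal L_{\rm VM}(\phi_s)=e^{-2s}\mathcal L_{\rm VM}(\phi_0)$ and, everywhere in $\mathcal D$,*
$$e^{-s}(\phi_0-\Phi)\ \le\ \phi_s-\Phi\ \le\ e^{-s}(\phi_0-\Phi+2\omega+\Lambda). \tag{10}$$

Formula (9) does not involve $\mathbb Q$, $\kappa$ or $T$. For (2), an initial guess that depends only on positions has $\Lambda=0$. If it also takes values between the two boundary values, then
$$\|\phi_s-\Phi\|_\infty\le 3\omega e^{-s},$$
for every potential, temperature, friction and dimension.

## 5 Conclusion

First-order optimality of the VM loss requires neither ellipticity nor regular target sets. It holds for underdamped Langevin dynamics at every sampling noise level, and comes with an exact gradient identity.

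All our results concern the population loss in function space. We prove nothing about a fixed finite network or about gradient descent in its parameters. The error bound (10) holds along the flow, and we do not claim that the loss bounds the error of an arbitrary critic.

## Appendix A. Proofs

### A.1 Preliminaries

Assumption A is in force, and $\ell,\ell'$ denote noise levels in $\{1,\kappa\}$. Statements about $\tau$ under $\mathbb P^\ell$ refer to the event $\{X_0\in\mathcal D\}$. We write $\|\psi\|_\sigma=\|\sigma^\top\nabla\psi\|_{L^2(\rho)}$.

#### A.1.1 Approximation from inside

**Lemma 9.** *Let $\mathcal G$ generate a stochastic differential equation with smooth coefficients. Let $O\subset\mathcal X$ be open, and let $\tau_O$ be the time at which the solution leaves $O$ or explodes. For $\lambda>0$ and $c,f\in C^\infty(\mathcal X)$ with $0\le f\le\lambda\le c$, put*
$$\eta(x)=\mathbb E_x\int_0^{\tau_O}e^{-\int_0^tc(X_s)ds}f(X_t)\,dt\ \in[0,1].$$
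*There are $\psi_n\in C_c^\infty(O)$ such that, with $\nu_n=f-(c-\mathcal G)\psi_n$,*
$$\begin{gathered}0\le\psi_n\le\eta\ \text{ and }\ \psi_n\to\eta\ \text{ pointwise on }O,\\ \nu_n\ge0\ \text{ on }\mathcal X,\qquad \nu_n\to0\ \text{ locally uniformly on }O.\end{gathered} \tag{11}$$

**Proof.** Let compact sets $K_n\subset\operatorname{int}K_{n+1}$ exhaust $O$. Choose $\chi_n\in C_c^\infty(O)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $K_n$. Let $\mathsf T_t$ be the Feynman–Kac semigroup of
$$\mathcal G_n=\chi_n^2(\mathcal G-c)-1/n.$$
The underlying drift, noise and potential are bounded, with bounded derivatives of all orders. By differentiability of the stochastic flow (Kunita, 1990), $\mathsf T_t\varphi$ is smooth and solves $\partial_t\mathsf T_t\varphi=\mathcal G_n\mathsf T_t\varphi$ for $\varphi\in C_c^\infty$. Define
$$\psi_n=\int_0^{n^2}\mathsf T_t(\chi_n^2f)\,dt\ \ge0.$$
The underlying diffusion does not move from a zero of $\chi_n$, so $\psi_n$ vanishes there. Hence $\psi_n\in C_c^\infty(O)$. Applying $\mathcal G_n$ gives
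$$\chi_n^2\nu_n=\psi_n/n+\mathsf T_{n^2}(\chi_n^2f). \tag{12}$$
Thus $\nu_n\ge0$ where $\chi_n>0$. Where $\chi_n=0$, the function $\psi_n$ has a minimum, so $\nu_n=f+\mathcal G\psi_n\ge0$ there too.

Let $\tau_j$ be the exit time from $\operatorname{int}K_j$. Dynkin's formula gives
$$\psi_n(x)=\mathbb E_x\big[e^{-\int_0^{\tau_j}c}\,\psi_n(X_{\tau_j})\big]+\mathbb E_x\int_0^{\tau_j}e^{-\int_0^tc}\,(f-\nu_n)(X_t)\,dt. \tag{13}$$
For large $j$ the first term vanishes, so $\psi_n\le\eta\le1$. Then (12) gives $\nu_n\le1/n+\lambda e^{-n}$ on $K_n$.

Finally, drop the first term in (13), let $n\to\infty$, and then let $j\to\infty$. This gives $\liminf\psi_n\ge\eta$. ∎

#### A.1.2 Time reversal and change of noise level

**Lemma 10.** *The process is stationary under $\mathbb P^\ell$. Its time reversal is the diffusion generated by $\tilde{\mathcal L}_\ell=-\mathcal L^{\rm a}+\ell\mathcal L^{\rm s}$.*

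**Proof.** Let $G_\lambda,\tilde G_\lambda$ be the resolvents of the two diffusions, killed at explosion. Apply Lemma 9 with $O=\mathcal X$ and $c=\lambda$, to $(\mathcal L_\ell,f)$ and to $(\tilde{\mathcal L}_\ell,\tilde f)$.

Since $\int\mathcal L_\ell\psi_n\,\rho=0$,
$$0\le\int\nu_n\rho\longrightarrow\delta(f):=\int(f-\lambda G_\lambda f)\rho.$$
Nonexplosion gives $\delta(f)+\delta(\lambda-f)=0$. Both terms are nonnegative, so $\int\nu_n\rho\to0$. Integration by parts gives
$$\int\tilde\psi_k\,(f-\nu_n)\rho=\int\psi_n\,(\tilde f-\tilde\nu_k)\rho.$$
The functions $f-\nu_n$ and $\psi_n$ have compact support. Letting $k\to\infty$ and then $n\to\infty$ gives
$$\int f\,\tilde G_\lambda\tilde f\,\rho=\int\tilde f\,G_\lambda f\,\rho.$$
By uniqueness of Laplace transforms, the two semigroups are adjoint with respect to $\rho$. Taking $f$ constant shows that the second is conservative almost everywhere. Taking $\tilde f$ constant then shows that $\rho$ is invariant. Adjointness identifies the reversed finite-dimensional laws. ∎

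The next lemma is a version of the decomposition of Lyons and Zheng (1988).

**Lemma 11.** *Let $\psi\in C_c^\infty(\mathcal X)$ and $a_\pm=(\ell'\pm\ell)/(2\ell)$. Under $\mathbb P^\ell$, for $0\le t\le T$,*
$$\int_0^t\mathcal L_{\ell'}\psi(X_s)\,ds=\psi(X_t)-\psi(X_0)-N_t^\psi,\qquad N_t^\psi=a_+M_t+a_-(\hat M_T-\hat M_{T-t}). \tag{14}$$
*Here $M$ and $\hat M$ are continuous martingales starting at zero, for the forward and reversed filtrations respectively, and*
$$\langle M\rangle_T=\langle\hat M\rangle_T=\ell\int_0^T|\sigma^\top\nabla\psi(X_s)|^2ds.$$
*In particular,*
$$\big\|\sup_{t\le T}|N_t^\psi|\big\|_{L^2(\mathbb P^\ell)}\le6a_+\sqrt{\ell T}\,\|\psi\|_\sigma. \tag{15}$$

**Proof.** Let $M$ and $\hat M$ be the Dynkin martingales of $\psi$ along $X_t$ and $X_{T-t}$. By Lemma 10,
$$\hat M_T-\hat M_{T-t}=\psi(X_0)-\psi(X_t)-\int_0^t\tilde{\mathcal L}_\ell\psi(X_s)\,ds.$$
Now use $\mathcal L_{\ell'}=a_+\mathcal L_\ell+a_-\tilde{\mathcal L}_\ell$ and $a_+-a_-=1$. Doob's inequality and $|a_-|\le a_+$ give (15). ∎

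#### A.1.3 The boundary layer

The following estimate takes the place of boundary regularity.

**Lemma 12.** *Apply Lemma 9 with $\mathcal G=\mathcal L_{\ell'}$, $O=\mathcal D$ and $\lambda=1$. Put $V_n=\int_0^{\tau_T}\nu_n(X_t)\,dt$. The $\psi_n$ can be chosen so that, under $\mathbb P^\ell$ and for every $T$:*

*(a) $\mathbb E\,e^{\vartheta V_n}\le e^{\vartheta(3T+2)}$ for all $n$, where $\vartheta=\ell'/(18\ell a_+^2)$;*

*(b) $V_n\to0$ in probability;*

*(c) $\eta(X_t)\to0$ as $t\uparrow\tau$, almost surely on $\{\tau<\infty\}$.*

**Proof.** *Step 1: Exponential moments.* This step uses only (11). We have $\mathcal G\psi_n\ge\nu_n-1$ and $0\le\psi_n\le1$. Hence $\Psi=\psi_n+\psi_n^2$ satisfies, on all of $\mathcal X$,
$$\mathcal G\Psi=(1+2\psi_n)\mathcal G\psi_n+\ell'|\sigma^\top\nabla\psi_n|^2\ge\nu_n-3+\ell'|\sigma^\top\nabla\psi_n|^2.$$
Put $\Gamma=\int_0^T|\sigma^\top\nabla\psi_n(X_t)|^2dt$ and apply (14) to $\Psi$. Since $\nu_n\ge0$ and $0\le\Psi\le2$,
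$$V_n+\ell'\Gamma\le3T+2-a_+M_T-a_-\hat M_T,\qquad \langle M\rangle_T=\langle\hat M\rangle_T\le9\ell\,\Gamma. \tag{16}$$
It follows that
$$\vartheta V_n\le\vartheta(3T+2)+\tfrac12\big(-2\vartheta a_+M_T-\vartheta\ell'\Gamma\big)+\tfrac12\big(-2\vartheta a_-\hat M_T-\vartheta\ell'\Gamma\big).$$
The choice of $\vartheta$ gives $2\vartheta^2a_\pm^2\cdot9\ell\,\Gamma\le\vartheta\ell'\Gamma$. So the exponential of each bracket is bounded by an exponential martingale, and has expectation at most one. The Cauchy–Schwarz inequality proves (a).

*Step 2: Convex combinations.* Taking expectations in (16) shows that $\|\psi_n\|_\sigma$ is bounded. By weak compactness and Mazur's lemma, we can replace $\psi_n$ by finite convex combinations of $\{\psi_k:k\ge n\}$ that form a Cauchy sequence for $\|\cdot\|_\sigma$. This preserves (11), and hence (a).

*Step 3: Convergence.* For $k>n$, the difference $e=\psi_k-\psi_n$ satisfies $\mathcal Ge=ce+\nu_k-\nu_n$. By (14),
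$$e(X_t)+\int_0^t\nu_n(X_s)\,ds=e(X_0)+\int_0^t(ce+\nu_k)(X_s)\,ds+N_t^e.$$
Put $Z_n=\liminf_k\sup_{t\le T}|N_t^{\psi_k-\psi_n}|$. By (15) and Fatou's lemma, $Z_n\to0$ in $L^2$.

For $t<\tau_T$, the path up to time $t$ lies in a compact subset of $\mathcal D$, where $\nu_k\to0$ uniformly. Letting $k\to\infty$ gives, almost surely and for all $t<\tau_T$,
$$(\eta-\psi_n)(X_t)+\int_0^t\nu_n(X_s)\,ds\le(\eta-\psi_n)(X_0)+\int_0^{\tau_T}\big(c\,(\eta-\psi_n)\big)(X_s)\,ds+Z_n.$$
Both terms on the left are nonnegative. The right side does not depend on $t$, and tends to zero in probability by dominated convergence along each path. This proves (b), and also that
$$\sup_{t<\tau_T}(\eta-\psi_n)(X_t)\to0\quad\text{in probability}.$$
On $\{\tau\le T\}$ we have $\psi_n(X_t)=0$ for $t$ close to $\tau$. Since $T$ is arbitrary, (c) follows. ∎

#### A.1.4 Exit behaviour does not depend on the noise level

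**Lemma 13.** *(a) $\tau<\infty$ almost surely under $\mathbb P^\kappa$.*

*(b) Let $\Delta$ be continuous on $\partial\mathcal D$. If $\Delta(X_\tau)=0$ almost surely under $\mathbb P^{\ell'}$, then the same holds under $\mathbb P^\ell$.*

*(c) Every critic satisfies $\phi(X_t)\to\phi(X_\tau)$ as $t\uparrow\tau$, almost surely under $\mathbb P^\kappa$.*

**Proof.** (a) Apply Lemma 9 with $\mathcal G=\mathcal L_\kappa$, $O=\mathcal D$ and $c=f=\lambda$. Then $\mathcal G\psi_n\ge-\lambda$, and
$$\eta(x)\ge\pi(x):=\mathbb P_x^\kappa(\tau=\infty).$$
From $\int\mathcal G(\psi_n^2)\rho=0$ we get $\|\psi_n\|_\sigma^2\le2\lambda/\kappa$.

Use (14) with $\ell=1$, $\ell'=\kappa$ and $t=\tau$. On $\{\tau\le T\}$ it gives $\psi_n(X_0)\le\lambda T+\sup_{t\le T}|N_t^{\psi_n}|$. By (15), and letting $n\to\infty$,
$$\mathbb E^1[\pi(X_0);\ \tau\le T]\le\lambda T+C\sqrt{\lambda T},$$
where $C$ depends only on $\kappa$. Let $\lambda\to0$ and then $T\to\infty$. Assumption A gives $\pi=0$ almost everywhere.

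(b) Let $\varphi\in C_c^\infty(\mathcal X)$ have a support that meets $\partial\mathcal D$ only where $\Delta\ne0$. For almost every $x\in\mathcal D$, we have $\varphi(X_\tau)=0$ almost surely under $\mathbb P_x^{\ell'}$. Dynkin's formula then gives
$$\varphi(x)=\mathbb E_x^{\ell'}\int_0^\tau e^{-t}(\varphi-\mathcal L_{\ell'}\varphi)(X_t)\,dt.$$
Hence $|\varphi|\le C\eta$ almost everywhere in $\mathcal D$, where $\eta$ is the function of Lemma 12 for $c=f=1$.

By stationarity, under $\mathbb P^\ell$ the path avoids the exceptional set for almost all $t$. Lemma 12(c) and continuity of $\varphi$ give $\varphi(X_\tau)=0$. Countably many such sets $\{\varphi\ne0\}$ cover $\{\Delta\ne0\}$, which proves (b).

(c) Let $\eta(y)=1-\mathbb E_ye^{-\tau}$. By Lemma 12(c), it suffices to show that $h(y_k)\to h(z)$ whenever $y_k\in\mathcal D$, $y_k\to z\in\partial\mathcal D$ and $\eta(y_k)\to0$.

Let $\varsigma$ be the minimum of $\tau$, $1$, and the exit time from the unit ball around $z$. By (C1) and (C2),
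$$h(y_k)=\mathbb E_{y_k}\Big[h(X_\varsigma)+\int_0^\varsigma(R_\phi h)(X_t)\,dt\Big].$$
Under $\mathbb P_{y_k}$ we have $\tau\to0$ in probability. The coefficients are locally bounded, so $\varsigma=\tau$ with probability tending to one, and $X_\tau\to z$ in probability. Continuity of $h$ on $\partial\mathcal D$ finishes the proof. ∎

**Lemma 14.** *Let Assumption B hold. Let $R$ be Borel on $\mathcal D$ and bounded on bounded sets, and let $\Delta$ be continuous on $\partial\mathcal D$. Then*
$$\mathbf 1_{\tau\le T}\,\Delta(X_\tau)=\int_0^{\tau_T}R(X_t)\,dt\qquad\mathbb Q\text{-almost surely} \tag{17}$$
*if and only if $R=0$ almost everywhere and $\Delta(X_\tau)=0$ almost surely under $\mathbb P^1$.*

**Proof.** The "if" direction follows from stationarity and Lemma 13(b).

Conversely, by Assumption B, identity (17) holds almost surely under $\mathbb P^\kappa$ on $\{X_0\in\mathcal D\}$. By stationarity, it holds simultaneously for all shifts of the path by times $s+kT$ at which $X$ is in $\mathcal D$, where $s\ge0$ is rational and $k\in\mathbb N_0$.

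Suppose $X_s\in\mathcal D$, and let $\tau^s$ be the next hitting time of $A\cup B$. It is finite by Lemma 13(a). Summing (17) over the successive windows before $\tau^s$ gives
$$\int_s^{\tau^s}R(X_t)\,dt=\Delta(X_{\tau^s}).$$
On each excursion interval in $\mathcal D$, the right side is constant. The left side is continuous in $s$ and tends to zero at the right endpoint. So both sides vanish throughout the interval.

Therefore $\Delta(X_\tau)=0$, and $(R\mathbf 1_{\mathcal D})(X_t)=0$ for almost every $t$. Stationarity gives $R=0$ almost everywhere. Lemma 13(b) transfers the boundary identity to $\mathbb P^1$. ∎

We may also use Lemma 14 with $\kappa=1$ and $\mathbb Q=\mathbb P^1(\,\cdot\mid X_0\in\mathcal D)$. Since a continuous local martingale of finite variation is constant, this shows that (C1) determines $R_\phi$ almost everywhere.

### A.2 Proof of Theorem 3

The main step is the following density statement.

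**Proposition 15.** *Let Assumptions A and B hold and let $\phi$ be a critic. Suppose that $Z\in L^2(\mathbb Q)$ is orthogonal to $\mathsf J_\phi\psi$ for all $\psi\in C_c^\infty(\mathcal D)$. Then $Z$ is orthogonal to $\int_0^{\tau_T}\varphi(X_t)\,dt$ for every Borel $\varphi$ with $|\varphi|\le C(1+c_0)$.*

**Proof.** Write $R=R_\phi$, and choose a smooth $c$ with $c_0+1\le c\le c_0+2$. Then $c+R\ge1$. Define a finite signed measure on $\mathcal D$ by
$$m(\varphi)=\mathbb E_{\mathbb Q}\Big[Z\int_0^{\tau_T}\frac\varphi h(X_t)\,dt\Big].$$
By (C2), the function $c$ is integrable with respect to $|m|$. The hypothesis says that
$$m\big((\mathcal L+R)\psi\big)=0\qquad\text{for all }\psi\in C_c^\infty(\mathcal D). \tag{18}$$
We must show that $m=0$.

Define the positive kernel
$$Gf(x)=\mathbb E_x\int_0^\tau e^{-\int_0^tc}f(X_t)\,dt.$$
Fix a smooth $f$ with $0<f\le1$. Take $\psi_n,\nu_n,V_n$ from Lemma 12 with $\ell'=1$ and $\ell=\kappa$, so that $\psi_n\to Gf$.

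*Step 1: The defect vanishes in $L^2(\mathbb Q)$.* Distinguishing whether or not $\vartheta V_n\le2\log^+L$, we obtain
$$LV_n^2\le L\min\{V_n,\,2\vartheta^{-1}\log^+L\}^2+e^{\vartheta V_n/2}V_n^2.$$
Both terms tend to zero in $\mathbb P^\kappa$-probability by Lemma 12(b). The first is dominated by an integrable variable, by Assumption B. The second is bounded in $L^{3/2}(\mathbb P^\kappa)$, by Lemma 12(a). Hence $\|V_n\|_{L^2(\mathbb Q)}\to0$, and
$$|m(\nu_n)|\le\|1/h\|_\infty\,\|Z\|_{L^2(\mathbb Q)}\,\|V_n\|_{L^2(\mathbb Q)}\longrightarrow0.$$

*Step 2: A resolvent equation.* By (18),
$$m(f)=m\big((c-\mathcal L)\psi_n\big)+m(\nu_n)=m\big((c+R)\psi_n\big)+m(\nu_n).$$
Dominated convergence gives $m(f)=m((c+R)Gf)$. As functions of $f$, both sides are finite signed measures, so the two measures coincide. Since $c+R$ and $G$ are positive,
$$|m|(f)\le|m|\big((c+R)Gf\big)\qquad\text{for all Borel }f\ge0. \tag{19}$$

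*Step 3: Positivity.* By (C1) and the product rule, the process
$$e^{-\int_0^tc}\,h(X_t)+\int_0^te^{-\int_0^sc}\,\big((c+R)h\big)(X_s)\,ds,$$
stopped at $\tau$, is a nonnegative local martingale under $\mathbb P_x$. Fatou's lemma gives
$$G\big((c+R)h\big)\le h-w,\qquad w(x)=\mathbb E_x\big[e^{-\int_0^\tau c}\,h(X_\tau)\big].$$
Since $\tau<\infty$ almost surely, $w>0$ on $\mathcal D$. Take $f=(c+R)h$ in (19):
$$|m|\big((c+R)h\big)\le|m|\big((c+R)h\big)-|m|\big((c+R)w\big).$$
All the terms are finite. Hence $|m|((c+R)w)=0$, and $m=0$. ∎

**Proof of Theorem 3(i).** Let $Z$ be orthogonal to $\mathsf J_\phi\mathcal T$. By Proposition 15, it is orthogonal to $\int_0^{\tau_T}R_\phi(X_t)\,dt$. Under the hard boundary condition, this says that $Z\perp F_\phi$.

Otherwise $\mathcal T=C_c^\infty(\mathcal X)$. Proposition 15 shows that $Z$ is orthogonal to the integral term in (6). Therefore
$$\mathbb E_{\mathbb Q}\big[Z\,\mathbf 1_{\tau\le T}\,(\psi/h)(X_\tau)\big]=0\qquad\text{for all }\psi\in C_c^\infty(\mathcal X).$$
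The left side is a finite signed measure in $\psi$, so it vanishes on all bounded Borel functions. Taking $\psi=h(\phi-g)$ on $\partial\mathcal D$ gives $Z\perp F_\phi$ again.

In both cases, $F_\phi$ lies in the closure of the linear space $\mathsf J_\phi\mathcal T$. By (6), the supremum in (7) equals $\|F_\phi\|_{L^2(\mathbb Q)}=\sqrt{2\mathcal L_{\rm VM}(\phi)}$. ∎

**Proof of Theorem 3(ii).** Part (i) shows that (a) and (b) are equivalent.

Assume (b). By Lemma 14, $R_\phi=0$ almost everywhere and $\phi(X_\tau)=g(X_\tau)$ almost surely under $\mathbb P^1$. Hence, for almost every $x$, the process $h(X_{t\wedge\tau})$ is a bounded martingale under $\mathbb P_x$, and
$$h(x)=\mathbb E_xe^{-g(X_\tau)}=q_\xi(x).$$

Assume (c). Under $\mathbb P^1$, the continuous processes $h(X_{t\wedge\tau})$ and $q_\xi(X_{t\wedge\tau})$ agree for almost every $t<\tau$, and therefore for all $t$. Thus $\phi(X_\tau)=g(X_\tau)$, and $R_\phi=0$ almost everywhere by uniqueness of the residual. Lemma 14 gives (b).

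Finally, suppose that (c) holds and the transition laws are absolutely continuous. Path continuity gives, for every $x\in\mathcal D$,
$$(h-q_\xi)(x)=\lim_{t\downarrow0}\mathbb E_x\big[(h-q_\xi)(X_t);\ t<\tau\big]=0.\qquad∎$$

### A.3 Proof of Proposition 4

*Step 1: Approximation.* We prove the conclusion of Lemma 9 for $\mathcal G=\mathcal L$, $O=\mathcal D$ and $f>0$, with $\psi_n\in C_c^2(\mathcal D)$. This suffices, because (18) extends to $C_c^2(\mathcal D)$ by mollification.

Choose smooth bounded open sets $O_n$ with $K_n\subset O_n\Subset\mathcal D$. Schauder theory (Gilbarg and Trudinger, 2001, Theorem 6.14) gives $w_n\in C^2(\overline{O_n})$ solving $(c-\mathcal L)w_n=f$ with zero boundary values. It is positive in $O_n$ by the maximum principle.

Choose $0<\varepsilon_n\le\min_{K_n}w_n$ with $\varepsilon_n\max_{K_n}c\le1/n$. Let $\Theta$ be smooth and convex, zero near the origin, with $\Theta'=1$ on $[\varepsilon_n,\infty)$. Put $\psi_n=\Theta(w_n)$, extended by zero. Then, in $O_n$,
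$$\nu_n=f\,(1-\Theta'(w_n))+c\,\big(w_n\Theta'(w_n)-\Theta(w_n)\big)+\Theta''(w_n)\,\nabla w_n\cdot D\nabla w_n.$$
Thus $\nu_n\ge0$ everywhere, and $\nu_n\le1/n$ on $K_n$. The argument using (13) is unchanged.

*Step 2: The gradient identity.* The time-changed rollout $X_{t/\kappa}$ has noise $\sigma$, drift $v/\kappa$ and horizon $\kappa T$. By Girsanov's theorem, its law is equivalent to that of the stopped path under $\mathbb P_{\mu_0}$. The corresponding control $\sigma^\top(\sigma\sigma^\top)^{-1}(v/\kappa-b)$ has linear growth, so the logarithm of the density is in $L^2(\mathbb Q)$.

For $\ell=\ell'=1$ we have $a_-=0$, and (14) is Itô's formula, which needs no stationarity. The proofs of Lemma 12(a) and (b) therefore apply under $\mathbb P_{\mu_0}$, with $\|\psi\|_\sigma^2$ replaced by $\mathbb E_{\mu_0}\int_0^{\kappa T}|\sigma^\top\nabla\psi(X_t)|^2dt$. The time change only multiplies $V_n$ by a constant. Proposition 15 and identity (7) follow as before.

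*Step 3: Identification.* Suppose the loss vanishes. From any $x\in\mathcal D$, a rollout stays in an arbitrarily small ball around $x$ until time $T$ with positive probability. Continuity of $R_\phi$ then gives $R_\phi(x)=0$ for $\mu_0$-almost every $x$, and hence for all $x\in\mathcal D$. Consequently the function
$$x\mapsto\mathbb P_x\big(\tau\le\kappa T,\ \phi(X_\tau)\ne g(X_\tau)\big)$$
vanishes on a dense set. It is continuous in $\mathcal D$ by interior regularity for uniformly parabolic equations (Krylov and Safonov, 1980), so it vanishes everywhere. The Markov property removes the time cap, and optional stopping gives $h=q_\xi$.

Conversely, if $\phi=\Phi$ in $\mathcal D$, then $R_\phi=0$ and $\phi(X_\tau)=\lim_{t\uparrow\tau}\Phi(X_t)=g(X_\tau)$ almost surely under $\mathbb P_{\mu_0}$. By Step 2 the loss is zero. ∎

### A.4 Proof of Theorem 8

Write $\theta=e^{-s}$, and under $\mathbb P_x$ put
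$$I_t=\int_0^{t\wedge\tau}R_{\phi_0}(X_r)\,dr,\qquad M_t=\int_0^{t\wedge\tau}\nabla\phi_0\cdot\sigma\,dW.$$
Itô's formula gives
$$I_t=\phi_0(X_{t\wedge\tau})-\phi_0(x)-M_t-\tfrac12\langle M\rangle_t. \tag{20}$$
The density $d\mathbb P_x^\star/d\mathbb P_x$ lies in $[e^{-\omega},e^\omega]$. By the Markov property, the expected remaining quadratic variation of $M$ after any stopping time is therefore at most $e^\omega\Lambda$. This BMO bound makes
$$\mathcal E=\exp(-M-\tfrac12\langle M\rangle)$$
a uniformly integrable martingale (Kazamaki, 1994, Theorem 2.3). Hence (9) holds at $s=0$, and $\mathbb E_x^\star e^{I_\tau}=e^{\Phi(x)-\phi_0(x)}$.

*Step 1: The error bound.* Define $\phi_s$ by (9), so that $\phi_s(x)-\Phi(x)=-\log\mathbb E_x^\star e^{\theta I_\tau}$. Jensen's inequality gives
$$e^{\theta\mathbb E_x^\star I_\tau}\le\mathbb E_x^\star e^{\theta I_\tau}\le\big(\mathbb E_x^\star e^{I_\tau}\big)^\theta.$$
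The second inequality is the lower bound in (10). For the upper bound, the entropy inequality and $\mathbb E_xe^{M_\tau-\langle M\rangle_\tau/2}\le1$ give
$$\mathbb E_x^\star\big[M_\tau-\tfrac12\langle M\rangle_\tau\big]\le\mathrm{KL}(\mathbb P_x^\star\,\|\,\mathbb P_x)=\Phi(x)-\mathbb E_x^\star g(X_\tau)\le\omega.$$
Together with (20), this yields $-\mathbb E_x^\star I_\tau\le\phi_0(x)-\Phi(x)+2\omega+\Lambda$, as required.

*Step 2: Existence.* By (10), $\phi_s$ is bounded, and it equals $g$ on $\partial\mathcal D$. By the strong Markov property, $e^{-\phi_s(X_{t\wedge\tau})+\theta I_t}$ is the optional projection of $e^{-g(X_\tau)+\theta I_\tau}$. It is therefore a continuous martingale.

The product rule shows that $\phi_s$ is a critic with $R_{\phi_s}=\theta R_{\phi_0}$. Hence $F_{\phi_s}=e^{-s}F_{\phi_0}$. This proves (8) and the formula for the loss.

*Step 3: Uniqueness.* Let $(\phi_s')$ be any Gauss–Newton flow from $\phi_0$. Let $\mathcal H$ be the closure in $L^2(\mathbb Q)$ of the integrals $\int_0^{\tau_T}\varphi(X_t)\,dt$ with $\varphi$ bounded and Borel.

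By (C2), each $F_{\phi'_s}$ lies in $\mathcal H$, and so does $Z=\partial_sF_{\phi'_s}+F_{\phi'_s}$. By (8) and Proposition 15, $Z$ is also orthogonal to $\mathcal H$. Thus $Z=0$ and $F_{\phi'_s}=e^{-s}F_{\phi_0}$. Lemma 14 gives $R_{\phi'_s}=\theta R_{\phi_0}$ almost everywhere.

For almost every $x$, the process $e^{-\phi'_s(X_{t\wedge\tau})+\theta I_t}$ is then a local martingale under $\mathbb P_x$. By (20) it is bounded by a multiple of $1+\mathcal E_t$, so it is a uniformly integrable martingale. Optional stopping gives (9). ∎

## Appendix B. Related work

**Losses for committors and value functions.** The VM loss, its noise-level parameter and its current-preserving samplers are due to Du et al. (2026). So is the observation that the loss is an integrated residual. At $\kappa=1$ it is closely related to the BSDE and diffusion losses of Nüsken and Richter (2023). The Pharos loss of He et al. (2026) is a convex quadratic functional of the committor, so spurious critical points are excluded there by convexity. Li et al. (2026) treat underdamped committors through a sequence of variational problems, using the splitting into $\mathcal L^{\rm a}$ and $\mathcal L^{\rm s}$.

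**Degenerate boundary-value problems.** Lelièvre et al. (2022) and Ramil and Rousset (2026) classify boundary points and construct classical solutions for kinetic equations on sufficiently smooth domains. We do not use these results.

The forward–backward decomposition is due to Lyons and Zheng (1988); see Wu (1999) for nonreversible processes. Lemma 13 is in the spirit of the variational description of parabolic capacity by Pierre (1983). The positivity step in Proposition 15 follows a standard pattern in $L^1$ uniqueness proofs (see Stannat, 1999). The ingredient specific to this paper is Lemma 12, together with its use in Proposition 15.

**Newton and natural gradient methods.** Policy iteration is a form of Newton's method (Puterman and Brumelle, 1979), and Hartmann et al. (2026) analyze it for committor problems. Müller and Zeinhofer (2023) use natural gradients for PDE residual losses. Zhou and Lu (2025) prove linear convergence of an on-policy actor-critic flow with a finite horizon.

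Formula (9) is a geometric interpolation between the initial and optimal path laws. That interpolation appears in Blessing et al. (2025), and Bai et al. (2026) study Newton flows on path laws. Theorem 8 identifies it as the gradient flow of the capped, off-policy VM loss for degenerate dynamics.
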